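# On the limit to improving a nonlinear observer: a dimension law for autonomous plants under small white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-observers have been proposed to improve the performance of a given nonlinear observer. This raises two questions: when can they outperform the best tuning of a single observer, and by how much? We study the steady-state mean-square state error of a smooth, autonomous, disturbance-free plant. The plant evolves in a compact invariant set, admits a contracting nominal observer and is measured in white noise of small intensity $\sigma^2$. Smooth, exponentially convergent observers whose equations do not depend on $\sigma$ are limited by a Kalman covariance. Our main result is that, in every ergodic regime, the error of the best causal estimator, normalized by this covariance and averaged over $\log\sigma$, tends to the fractal dimension of the regime along its unstable manifolds. We also prove that the best tuning can be beaten by a margin of order $\sigma^2$, at all small noise levels, if and only if Pesin's entropy formula fails. For plants of order at most three, the averaged improvement factor is exactly the entropy divided by the sum of the positive Lyapunov exponents. A necessary and sufficient condition is also given for the worst initial condition. A hybrid multi-observer, whose size depends on $\sigma$, approaches these limits while staying within $O(\sigma)$ of the nominal estimate.

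## I. Introduction

Convergent observers are available for many classes of nonlinear systems [3]. Much less is known about how accurate an observer can be made once the measurements are noisy. Besides tuning the gain, one may switch between gains or between observers [4], [5].

Petri, Postoyan, Astolfi, Nešić and Andrieu [1] proposed a general scheme of this kind. A robust nominal observer runs alongside additional modes with arbitrary gains, and monitoring variables decide which estimate is used. They proved input-to-state stability and asked for conditions ensuring a strict improvement. Their sequel [2] gives such conditions for a cost built on the output error and the correction effort. These results do not tell whether the *state* error can be made smaller than with any tuning of a single observer, or what the ultimate limit is.

This paper addresses both questions for autonomous, disturbance-free plants under white measurement noise of small intensity $\sigma^2$. The long-run behavior of the plant is described by an invariant measure $\mu$, with entropy $H(\mu)$ and sum of positive Lyapunov exponents $\Lambda(\mu)$. The best smooth, $\sigma$-independent observers have an error described by a covariance $\sigma^2P(x)$. Measured in the metric of this covariance, their squared error is an integer, namely the dimension of the unstable manifolds. We prove that, for the best causal estimator and on average over $\log\sigma$, this integer is replaced by the *fractal* dimension of $\mu$ along those manifolds. For ergodic $\mu$, the best tuning can be beaten at order $\sigma^2$ exactly when $H(\mu)<\Lambda(\mu)$. With a single positive exponent, the averaged ratio of the two state errors is $H(\mu)/\Lambda(\mu)$, whichever output satisfying our assumption is measured.

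The limit is approached by a multi-observer whose additional modes all have null gain and are periodically reset. This choice is suggested by the simulations of [1], where a non-convergent null-gain mode is selected once resets are used. We average the modes as in multiple-model estimation [6], and we make no claim about the switching rule of [1].

Several earlier works are close to ours. The efficiency of the extended Kalman filter under small process and measurement noise is studied in [7], and observers combining global convergence with a Kalman-like local behavior are designed in [8], [9]. For deterministic chaotic plants, [10] studies exact recovery of the orbit and [11] gives error bounds of order $\sigma^2$. Entropy is known to govern estimation over digital channels [12], [13]. The collapse of the Kalman covariance onto the non-decaying directions [14], and the relations between linear performance, information and unstable growth [15], [16], underlie our Lemma 1. For a random variable observed once in Gaussian noise, the link between estimation error and information dimension is due to Wu and Verdú [17].

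To our knowledge, the dimension law for filtering and the resulting characterization of improvability are new. The key step is to show that revealing the local unstable manifold of the state does not help the estimator at order $\sigma^2$. This rests on the theory of Ledrappier and Young [18].

Section II recalls the tools we use and Section III formulates the problem. The scheme and its model are given in Sections IV and V, the results in Section VI and two examples in Section VII. Section VIII concludes. All proofs are in the Appendix.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm or the $L^2$ norm, and $M^\dagger$ for the pseudo-inverse of $M$. Shannon entropy and mutual information, in nats, are denoted by $\mathrm{Ent}$ and $\mathrm I$. For a bounded measurable function $a$ on $(0,1]$, the logarithmic limit is, when it exists,

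$$\operatorname{Lim}a(\sigma):=\lim_{\sigma\to0}\frac1{\log(1/\sigma)}\int_\sigma^1a(s)\frac{ds}{s}.\tag{1}$$

Let $\varphi_t$ be the flow of a $C^\infty$ vector field on $\mathbb R^n$, let $\Phi_t:=D\varphi_t$, and let $X$ be compact with $\varphi_t(X)=X$ for all $t$. The invariant probability measures on $X$, called *regimes*, form a weakly compact set $\mathcal M$. For $\mu\in\mathcal M$, $H(\mu)$ is the Kolmogorov–Sinai entropy of $\varphi_1$, and $\Lambda(\mu)$ is the $\mu$-average of the sum of the positive Lyapunov exponents.

Both quantities are averages of their values on the ergodic components of $\mu$. Moreover $H\le\Lambda$ [19], and $H$ is upper semicontinuous on $\mathcal M$ [20]. The equality $H(\mu)=\Lambda(\mu)$ is *Pesin's formula*. Results stated for compact manifolds apply here, since the data can be made periodic by a modification away from $X$.

The space $E^u(x)$ consists of the vectors $v$ such that $\Phi_{-t}(x)v\to0$ exponentially as $t\to\infty$, and $\Pi(x)$ is the orthogonal projection onto it. For ergodic $\mu$, its dimension is almost everywhere the number $d^u$ of positive exponents $\lambda_1\ge\dots\ge\lambda_{d^u}$. One can then choose $\tau>0$ such that $\varphi_\tau$ is ergodic [21].

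**Fact 1** ([18], [22]). *Let $\mu$ be ergodic for $\varphi_\tau$, with $d^u\ge1$. There is a measurable partition $\xi$, with conditional measures $\nu_x$, such that the following hold for $\mu$-almost every $x$.*

*(a) The atom $\xi(x)$ lies in a compact subset of the unstable manifold of $x$. This is an injectively immersed $C^1$ manifold with tangent space $E^u(x)$ at $x$. On its compact subsets, $\Phi_{-t}$ contracts tangent vectors uniformly and exponentially.*

*(b) The partitions $\xi_k:=\varphi_{-k\tau}\xi$ increase with $k$, and $\mathrm{Ent}(\xi_1\mid\xi_0)=\tau H(\mu)$.*

*(c) The ratio $\log\nu_x(B(x,r))/\log r$ tends, as $r\to0$, to a constant $\delta^u$, the unstable dimension of $\mu$.*

*(d) There are $\gamma_i\in[0,1]$ with $\delta^u=\sum_{i=1}^{d^u}\gamma_i$ and $H(\mu)=\sum_{i=1}^{d^u}\lambda_i\gamma_i$.* □

We set $\delta^u:=0$ when $d^u=0$. We also use the following result of Young [23]. If a compactly supported probability measure has pointwise dimension $\delta$ almost everywhere, as in (c), then the entropy of its partition into cubes of side $r$ is $(\delta+o(1))\log(1/r)$.

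**Fact 2** ([24], [25]). *Let $dy=u\,dt+\sigma\,dW$, where the random signal $u$ has finite mean energy and is independent of the Brownian motion $W$. Then*

$$\mathrm I(u;y_{[0,t]})=\frac1{2\sigma^2}\int_0^t\mathbb E\big|u(s)-\mathbb E[u(s)\mid y_{[0,s]}]\big|^2ds,\tag{2}$$

*and, on a fixed observation interval,*

$$\frac{d}{d\sigma}\mathrm I(u;y)=-\sigma^{-3}\,\mathbb E\big\|u-\mathbb E[u\mid y]\big\|^2.\tag{3}$$

□

Here $y_{[0,t]}$ denotes the increments of $y$ on $[0,t]$. Identity (3) also holds on a half-line, by a deterministic change of time.

## III. Problem statement

We consider the plant

$$\dot x=f(x),\qquad dy=h(x)\,dt+\sigma\,dW,\tag{4}$$

where $x\in\mathbb R^n$, $y$ is the integrated measurement, $W$ is a standard vector Brownian motion and $\sigma\in(0,1]$. The state lies in a compact invariant set $X$. The maps $f$ and $h$ are $C^\infty$ with bounded first and second derivatives. We write $A:=Df$ and $C:=Dh$, and we fix $c_h>0$ with $\|C\|\le c_h$ on $X$.

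The nominal observer, with error $e_1:=x-\hat x_1$, is

$$d\hat x_1=f(\hat x_1)\,dt+L_1\big(dy-h(\hat x_1)\,dt\big).\tag{5}$$

**Assumption 1.** *There are $Q=Q^\top>0$ and $\alpha>0$ such that, for all $x\in\mathbb R^n$,*

$$Q(A(x)-L_1C(x))+(A(x)-L_1C(x))^\top Q\le-2\alpha Q.\tag{6}$$

□

This is a quadratic version of the assumption on the nominal observer in [1]. It holds for standard high-gain designs. It is in force throughout the paper.

For a causal estimator with error $e:=x-\hat x$, the cost in the regime $\mu$ and the worst-case cost are

$$\begin{aligned}J_\sigma(\mu)&:=\limsup_{t\to\infty}\frac1{\sigma^2t}\int_0^t\mathbb E_\mu|e(s)|^2ds,\\ J^\star_\sigma&:=\limsup_{t\to\infty}\sup_{x_0\in X}\frac1{\sigma^2t}\int_0^t\mathbb E_{x_0}|e(s)|^2ds.\end{aligned}\tag{7}$$

The subscript gives the law or the value of $x(0)$, which is independent of $W$.

To describe the limit of all estimators, run (4) on the whole time axis with $x(0)\sim\mu$. Let $\mathcal Y_t$ be generated by the increments of $y$ before time $t$, and set

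$$e_\sigma:=x(0)-\mathbb E[x(0)\mid\mathcal Y_0],\quad m_\sigma(\mu):=\frac{\mathbb E|e_\sigma|^2}{\sigma^2},\quad m^\star_\sigma:=\sup_{\mu\in\mathcal M}m_\sigma(\mu).\tag{8}$$

By stationarity, every causal estimator satisfies $J_\sigma(\mu)\ge m_\sigma(\mu)$ and $J_\sigma^\star\ge m_\sigma^\star$. We compare this limit with what tuning can achieve, allowing any observer order and dynamic gains.

**Definition 1.** *A smooth observer is an Itô system $dz=F(z)dt+G(z)dy$, $\hat x=\Psi(z)$, of any finite dimension and with complete solutions. Its initial state and its $C^1$ maps $F,G,\Psi$ do not depend on $\sigma$. Moreover, there is a compact set $Z$ of pairs $(x,z)$, with $x\in X$, such that:*

*(i) $Z$ is forward invariant when $\sigma=0$, and $\Psi(z)=x$ on $Z$;*

*(ii) there are $c,a>0$ such that, when $\sigma=0$, $\|\partial e(t)/\partial x(0)\|\le ce^{-at}$ at all initial conditions in $Z$;*

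*(iii) for each $r>0$, $\lim_{\sigma\to0}\limsup_{t\to\infty}\sup_{x_0\in X}\mathbb P_{x_0}\big(\operatorname{dist}((x(t),z(t)),Z)>r\big)=0$.* □

Thus the observer is exact without noise, recovers exponentially from a small change of the plant state, and stays near its noise-free behavior under small noise. Observer (5) is smooth for every gain satisfying Assumption 1.

## IV. Hybrid estimation scheme

The scheme adds the following components to the nominal observer.

### A. Additional modes

We use $N$ modes with null gain,

$$\dot{\hat x}_k=f(\hat x_k),\qquad k\in\{2,\dots,N+1\}.\tag{9}$$

### B. Monitoring variables

Each additional mode is scored by

$$d\eta_k=|h(\hat x_k)|^2dt-2h(\hat x_k)^\top dy.\tag{10}$$

This is the integrated squared output error, without the term common to all modes, which is infinite under white noise.

### C. Selection criterion

Let $\mathrm{sat}_r$ be the projection onto the centered ball of radius $r$, and let $R>0$. The estimate is

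$$\hat x:=\hat x_1+\mathrm{sat}_{R\sigma}\!\left(\frac{\sum_{k\ge2}e^{-\eta_k/(2\sigma^2)}\hat x_k}{\sum_{k\ge2}e^{-\eta_k/(2\sigma^2)}}-\hat x_1\right).\tag{11}$$

### D. Reset rule

Choose a period $T>0$, points $a_k\in X$ and weights $\pi_k>0$ with sum one. At the times $0,T,2T,\dots$ we set

$$\hat x_k^+=a_k,\qquad\eta_k^+=-2\sigma^2\log\pi_k,\qquad k\ge2.\tag{12}$$

### E. Design guidelines

The radius $R$ is fixed first, from the desired tolerance. The period $T$ is then taken large. Finally, $\sum_k\pi_k\delta_{a_k}$ is chosen close to $\mu$ when the regime is known, and close to a least favorable prior for the worst-case cost. The proof of Theorem 2 makes these choices precise.

## V. Hybrid model

Introduce a timer $\theta\in[0,T]$. The overall system flows according to (4), (5), (9), (10) and $\dot\theta=1$. When $\theta=T$, it jumps according to (12) and $\theta^+=0$, with $x$ and $\hat x_1$ unchanged. Jumps are periodic, so solutions are complete and not Zeno, and we index them by ordinary time.

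By (11), for every measurement signal,

$$|x(t)-\hat x(t)|\le|e_1(t)|+R\sigma.$$

This remains true when the plant is disturbed or leaves $X$. Any bound on the transient, the overshoot or the disturbance response of the nominal observer is therefore inherited, up to the term $R\sigma$.

## VI. Performance guarantees

### A. The best tuning

For $q\in(0,1]$, consider along the solutions of the plant the Riccati equation

$$\dot S=AS+SA^\top-SC^\top CS+qI.\tag{13}$$

**Lemma 1.** *(i) Along each orbit in $X$, equation (13) has a unique bounded, uniformly positive definite solution on $\mathbb R$. It has the form $P_q(x(t))$ with $P_q$ continuous, and $P_q\le\beta I$ for some $\beta$ independent of $q$. As $q\downarrow0$, $P_q$ decreases to a limit $P$.*

*(ii) For every $\mu\in\mathcal M$ and $\mu$-almost every $x$, the range of $P(x)$ is $E^u(x)$, and*

$$v^\top P(x)^\dagger v=\int_{-\infty}^0|C(\varphi_sx)\Phi_s(x)v|^2ds,\qquad v\in E^u(x).\tag{14}$$

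*Moreover,*

$$\int\operatorname{tr}(CPC^\top)\,d\mu=2\Lambda(\mu).\tag{15}$$

□

Define

$$K(\mu):=\int\operatorname{tr}P\,d\mu,\qquad K^\star:=\max_{\mu\in\mathcal M}K(\mu).\tag{16}$$

The maximum exists because $K$ is a decreasing limit of continuous functions on $\mathcal M$.

**Theorem 1.** *Every smooth observer satisfies $\liminf_{\sigma\to0}J_\sigma(\mu)\ge K(\mu)$ for all $\mu\in\mathcal M$, and $\liminf_{\sigma\to0}J^\star_\sigma\ge K^\star$. Conversely, for every $\mu\in\mathcal M$ and $\varepsilon>0$, some smooth observer satisfies $\limsup_{\sigma\to0}J_\sigma(\mu)\le K(\mu)+\varepsilon$ and $\limsup_{\sigma\to0}J^\star_\sigma\le K^\star+\varepsilon$.* □

### B. Optimality of the multi-observer

**Theorem 2.** *For every $\varepsilon>0$ there is $R>0$ with the following property. For each $\sigma\in(0,1]$ and $\mu\in\mathcal M$, the parameters $T,N,a_k,\pi_k$ can be chosen so that (9)–(12) achieves $J_\sigma(\mu)\le m_\sigma(\mu)+\varepsilon$. They can also be chosen so that it achieves $J^\star_\sigma\le m^\star_\sigma+\varepsilon$.* □

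In view of Theorems 1 and 2, we say that *the best tuning can be beaten* in the regime $\mu$ if $\limsup_{\sigma\to0}m_\sigma(\mu)<K(\mu)$. It can be beaten *in the worst case* if $\limsup_{\sigma\to0}m^\star_\sigma<K^\star$.

### C. Dimension law and strict improvement

The next theorem is our main result.

**Theorem 3.** *Let $\mu$ be ergodic and write $x=x(0)$. Then $\mathbb E|(I-\Pi(x))e_\sigma|^2=o(\sigma^2)$. For every bounded measurable function $g$ such that $gP^\dagger$ is bounded,*

$$\operatorname{Lim}\ \frac{\mathbb E\big[g(x)\,e_\sigma^\top P(x)^\dagger e_\sigma\big]}{\sigma^2}=\delta^u\int g\,d\mu.\tag{17}$$

□

An error with conditional covariance $\sigma^2P(x)$ would give $d^u$ in place of $\delta^u$. In the metric $P^\dagger$, the best causal estimator therefore improves on the best tuning by the factor $\delta^u/d^u$, and this factor is the same in every part of the state space. We next return to the Euclidean error.

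**Theorem 4.** *(i) If $\mu$ is ergodic and $\Lambda(\mu)>0$, then*

$$\frac{2}{c_h^2}\big(\Lambda(\mu)-H(\mu)\big)\le K(\mu)-\limsup_{\sigma\to0}m_\sigma(\mu)\le\frac{\beta}{\lambda_{d^u}}\big(\Lambda(\mu)-H(\mu)\big).\tag{18}$$

*In any ergodic regime, the best tuning can be beaten if and only if $H(\mu)<\Lambda(\mu)$.*

*(ii) If $\mu\in\mathcal M$ and $H(\mu)=0$, then $m_\sigma(\mu)=0$ for every $\sigma$.*

*(iii) If $\mu$ is ergodic, $\Lambda(\mu)>0$, and either $d^u=1$ or $n\le3$, then*

$$\operatorname{Lim}m_\sigma(\mu)=\frac{H(\mu)}{\Lambda(\mu)}\,K(\mu).\tag{19}$$

*(iv) The best tuning can be beaten in the worst case if and only if every ergodic $\mu$ with $K(\mu)=K^\star$ satisfies $H(\mu)<\Lambda(\mu)$.* □

**Remark 1.** When $\Lambda(\mu)>0$, Pesin's formula holds exactly when the measures $\nu_x$ have densities, that is, when $\mu$ is a Sinai–Ruelle–Bowen measure [18]. In such regimes, the benefit of the multi-observer is to combine the best tuned noise level with the nominal transient. In the other regimes, it also exploits the fact that the state occupies a thin subset of each unstable manifold. □

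### D. Supporting properties

The proofs use the exogenous Kalman filter of [8]. Solve (13) with $A$ and $C$ evaluated at $\hat x_1(t)$, put $L:=SC^\top$, and let

$$d\hat x^q=\big[f(\hat x_1)+A(\hat x^q-\hat x_1)\big]dt+L\big[dy-h(\hat x_1)dt-C(\hat x^q-\hat x_1)dt\big].\tag{20}$$

In (20), the matrices $A$ and $C$ are also evaluated at $\hat x_1$.

**Lemma 2.** *For a suitable $S(0)$, equations (5), (13) and (20) form a smooth observer. Let $e^q:=x-\hat x^q$ and $p\ge1$. There are constants $c_p,c_q'$ such that, for each $\sigma$ and all large $t$, uniformly in $x(0)\in X$,*

$$\mathbb E|e_1|^p\le c_p\sigma^p,\quad\mathbb E|e^q|^4\le c'_q\sigma^4,\quad\mathbb E[e^qe^{q\top}]\le\sigma^2P_q(x(t))+c'_q\sigma^3I.\tag{21}$$

□

The next two statements concern the stationary setting of (8), with $x=x(0)$.

**Lemma 3.** *Let $\mathcal G\supseteq\mathcal Y_0$ be a sigma-algebra, possibly depending on $\sigma$, and let $\tilde e:=x-\mathbb E[x\mid\mathcal G]$. For each $q$ and each continuous matrix function $M\ge0$ on $X$,*

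$$\sigma^{-2}\mathbb E[\tilde e^\top M(x)\tilde e]\le\int\operatorname{tr}(MP_q)\,d\mu+o(1)\tag{22}$$

*as $\sigma\to0$, uniformly in $\mu$. For fixed $\mu$ and bounded measurable $M\ge0$,*

$$\limsup_{\sigma\to0}\sigma^{-2}\mathbb E[\tilde e^\top M(x)\tilde e]\le\int\operatorname{tr}(MP)\,d\mu.\tag{23}$$

*Finally, with $i_\sigma:=\mathbb E|h(x)-\mathbb E[h(x)\mid\mathcal Y_0]|^2/(2\sigma^2)$, we have, uniformly in $\mu$,*

$$i_\sigma\le H(\mu),\qquad\sigma^{-2}\mathbb E|C(x)e_\sigma|^2=2i_\sigma+O(\sigma).\tag{24}$$

□

**Proposition 1.** *Let $\mu$ be ergodic with $d^u\ge1$, and let $\mathcal G_0$ be generated by $\mathcal Y_0$ and the atom $\xi(x)$. Then*

$$\mathbb E\big|\mathbb E[x\mid\mathcal G_0]-\mathbb E[x\mid\mathcal Y_0]\big|^2=o(\sigma^2).$$

□

The noisy past need not determine the atom $\xi(x)$. Proposition 1 shows that revealing it nevertheless leaves the estimate unchanged to first order. This reduces filtering to a static problem on one unstable manifold.

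## VII. Case study

In both examples $h(x)=x_1$. The nonlinearity is smoothly cut off away from $X$, so that a high-gain observer satisfies Assumption 1.

Consider first the Van der Pol oscillator used in [1],

$$\dot x_1=x_2,\qquad\dot x_2=-x_1+\tfrac12(1-x_1^2)x_2,$$

and let $X$ be the closed region bounded by the limit cycle. The ergodic regimes are carried by the cycle and by the origin, and both have zero entropy. On the cycle, $K=0$. At the origin, $P$ is the positive definite solution of $AP+PA^\top=PC^\top CP$, namely

$$P=\begin{pmatrix}1&1/2\\1/2&5/4\end{pmatrix}.$$

Every smooth observer thus has a worst-case error of at least $(9/4-o(1))\sigma^2$. By Theorems 2 and 4(ii), the multi-observer achieves $\varepsilon\sigma^2$ for any $\varepsilon>0$.

The gap need not come from exceptional initial conditions. Let

$$\dot x_1=x_2,\qquad\dot x_2=x_1-x_1^3-x_2V(x),\qquad V(x):=\tfrac12x_2^2-\tfrac12x_1^2+\tfrac14x_1^4,$$

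and $X:=\{V\le0\}$. Since $\dot V=-x_2^2V$, every solution in $X$ other than the equilibria $(\pm1,0)$ approaches the figure eight $\{V=0\}$. The only invariant measure on this set is the point mass at the origin, where (14) gives $\operatorname{tr}P=4$.

By inequality (27) in the Appendix, every smooth observer has a long-run error of at least $(4-o(1))\sigma^2$ along each of these solutions. All regimes have zero entropy, so the multi-observer achieves $\varepsilon\sigma^2$ on all of $X$.

## VIII. Conclusion

For autonomous plants with a contracting nominal observer and small white measurement noise, the room for improvement beyond the best smooth tuning is of the order of the defect in Pesin's formula. In the Kalman metric, and on average over $\log\sigma$, it is given exactly by the unstable dimension. Null-gain modes with resets suffice to approach this limit.

The steady-state results do not cover unknown disturbances or general inputs. We have not bounded the number of modes, and we do not claim convergence in (17) or (19) without averaging. Efficient realizations and the extension to controlled plants are natural next questions.

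## Appendix

**Proof of Lemma 1.** (i) Evaluate $A$ and $C$ along any continuous path in $\mathbb R^n$. By completing the square, the right-hand side of (13) is at most

$$(A-L_1C)S+S(A-L_1C)^\top+L_1L_1^\top+qI.$$

By (6), it is negative semidefinite at $S=\beta'Q^{-1}$ for some $\beta'$ independent of $q$. The right-hand side of (13) is positive semidefinite at $S=s_qI$ for small $s_q>0$. By the Riccati comparison theorem, the set $s_qI\le S\le\beta'Q^{-1}$ is forward invariant. Put $\beta:=\beta'\|Q^{-1}\|$.

Let $A_S:=A-SC^\top C$. Along $\dot v=A_Sv$,

$$\tfrac{d}{dt}\,v^\top S^{-1}v=-|Cv|^2-q|S^{-1}v|^2.$$

Hence $A_S$ is exponentially stable, with constants depending only on $q$ and the bounds on $S$. Two solutions of (13) satisfy

$$\tfrac d{dt}(S-S')=A_S(S-S')+(S-S')A_{S'}^\top.\tag{25}$$

This gives uniqueness. It also shows that the solution with $S(-t)=\beta'Q^{-1}$ converges at time $0$ as $t\to\infty$, uniformly in $x(0)\in X$. The limit $P_q$ is continuous, and it is nondecreasing in $q$ by comparison.

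(ii) We may assume that $\mu$ is ergodic. By continuous dependence, $P(\varphi_tx)$ solves (13) with $q=0$. With $P=P(x)$ and $\Gamma_t:=\int_0^t\Phi_s^\top C^\top C\Phi_s\,ds$, this gives

$$P(\varphi_tx)=\Phi_tP^{1/2}(I+P^{1/2}\Gamma_tP^{1/2})^{-1}P^{1/2}\Phi_t^\top.$$

Thus the range $E$ of $P$ is an invariant subbundle, and for $v\in E(x)$ and $t\ge0$,

$$(\Phi_tv)^\top P(\varphi_tx)^\dagger\Phi_tv=v^\top P(x)^\dagger v+\int_0^t|C\Phi_sv|^2ds.\tag{26}$$

Let $E'\subseteq E$ be an invariant measurable subbundle, with a basis $(v_i)$ orthonormal for $P^\dagger$. By (26), the logarithm of the $P^\dagger$-volume in $E'$ grows at the bounded rate $\frac12\sum_i|Cv_i|^2$. Almost every orbit returns at arbitrarily large times to a set on which $P^\dagger$ is bounded, and there this volume is comparable to the Euclidean one. By the Birkhoff and Oseledets theorems, $\frac12\int\sum_i|Cv_i|^2d\mu$ equals the sum of the exponents in $E'$.

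Take for $E'$ the part of $E$ with nonpositive exponents. Both sides must vanish, so $C=0$ on $E'$ almost everywhere. Its vectors then solve $\dot v=(A-L_1C)v$ and decay exponentially, which contradicts the zero sum unless $E'=\{0\}$. Hence $E\subseteq E^u$.

Conversely, let $v\in E^u(x)$ and let $j(v)$ be the integral in (14). Along $\dot v=Av$ we have $\frac d{dt}v^\top P_q^{-1}v\le|Cv|^2$. Integrating from $-\infty$ gives $vv^\top\le j(v)P_q(x)$. Letting $q\to0$ shows that $v\in E(x)$ and $v^\top P^\dagger v\le j(v)$. Applying (26) from time $-t$ and letting $t\to\infty$ gives the reverse inequality. Finally, the choice $E'=E$ gives (15). ■

**Proof of Lemma 2.** All bounds below hold for large $t$, uniformly in $x(0)\in X$. Let $U:=e_1^\top Qe_1$. By (6) and Itô's formula, the drift of $U^k$ is at most $-2\alpha kU^k+c\sigma^2U^{k-1}$ for each integer $k\ge1$, with $c$ depending on $k$. Induction on $k$ gives the first bound in (21).

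Take $S(0)=\beta'Q^{-1}$, so that $s_qI\le S\le\beta I$. We have

$$de^q=A_Se^q\,dt+r\,dt-\sigma L\,dW,\qquad|r|\le c|e_1|^2.$$

The same argument applied to $e^{q\top}S^{-1}e^q$ gives the second bound.

Let $\bar L:=P_qC^\top$ and $\bar A:=A-\bar LC$, both evaluated at $x(t)$. As in (25), the bounded matrix $\Delta:=S-P_q(x(t))$ satisfies $\dot\Delta=A_S\Delta+\Delta\bar A^\top+O(|e_1|)$. Since $A_S$ and $\bar A$ are uniformly exponentially stable, $\Delta=O(\sigma)$ in $L^4$.

Replacing $(A_S,L,r)$ by $(\bar A,\bar L,0)$ therefore changes the drift and the diffusion coefficient of $e^q$ by $O(\sigma^2)$ in $L^2$. Hence $e^q=\sigma\bar e+O(\sigma^2)$ in $L^2$, where $d\bar e=\bar A\bar e\,dt-\bar L\,dW$ and $\bar e(0)=0$. The covariance of $\bar e$ is at most $P_q(x(t))$, which solves the same Lyapunov equation with the additional term $qI$. This proves the third bound.

Definition 1 holds with $Z$ given by $\hat x_1=\hat x^q=x\in X$ and $S=P_q(x)$. Indeed, on $Z$ the matrix $\partial e^q(t)/\partial x(0)$ is the transition matrix of $\bar A$, and item (iii) follows from the bounds above. ■

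**Proof of Theorem 1.** Linearize the plant and a smooth observer along the noise-free solution from $\zeta=(x,z)\in Z$. The linearized observer, started at zero, is a causal linear estimator of $\delta x$ from $d\,\delta y=C\,\delta x\,ds+dW$. Let $N_t(\zeta)$ be its mean-square error at time $t$ when $\delta x\equiv0$.

Now give $\delta x(0)$ the centered Gaussian law with covariance $P_q(x)$, and drive $\delta x$ by an independent white disturbance of intensity $qI$. By items (i) and (ii) of Definition 1, this adds at most $nc^2(\beta e^{-2at}+q/(2a))$ to the mean-square error. The Kalman–Bucy filter is optimal for this linear problem and has covariance $P_q(\varphi_tx)$. Given $\varepsilon>0$, we can thus fix $q$ and $t$ such that

$$N_t(\zeta)\ge\operatorname{tr}P_q(\varphi_tx)-\varepsilon/3\qquad\text{on }Z.$$

Let $\zeta_j\to\zeta\in Z$ and $\sigma_j\to0$. Let $e_j$ and $e_j'$ be the actual errors at time $t$ obtained from $\zeta_j$ with two independent noises. As the coefficients are $C^1$, $(e_j-e_j')/\sigma_j$ converges in probability to the difference of the linearized errors. Fatou's lemma gives

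$$\liminf_j\frac{\mathbb E|e_j|^2}{\sigma_j^2}\ge\liminf_j\frac{\mathbb E|e_j-e'_j|^2}{2\sigma_j^2}\ge N_t(\zeta).$$

By compactness of $Z$ and continuity of $P_q$, we obtain $\sigma^{-2}\mathbb E|e(t)|^2\ge\operatorname{tr}P_q(x(t))-\varepsilon/2$ for all small $\sigma$ and all initial conditions near $Z$ with $x(0)\in X$. The Markov property and item (iii) then give, for all small $\sigma$, all large $s$ and all $x_0\in X$,

$$\sigma^{-2}\mathbb E_{x_0}|e(s)|^2\ge\operatorname{tr}P_q(x(s))-\varepsilon.\tag{27}$$

Since $P_q\ge P$ and $J^\star_\sigma\ge J_\sigma(\mu)$, both lower bounds follow.

For the converse, use observer (20). By (21), $J_\sigma(\mu)\le\int\operatorname{tr}P_q\,d\mu+O(\sigma)$. Limit points of empirical measures of long orbit segments are invariant, so also $J^\star_\sigma\le\max_{\mathcal M}\int\operatorname{tr}P_q\,d\mu+O(\sigma)$. These integrals are continuous on the compact set $\mathcal M$ and decrease to $K$. Their maxima therefore decrease to $K^\star$, and it suffices to take $q$ small. ■

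**Proof of Theorem 2.** If $|e_1|\le R\sigma$, the saturation in (11) does not increase the error. Otherwise the error is at most $2|e_1|$. By (21), the saturation adds at most $4c_4/R^2$ to either cost. Choose $R$ so that this is at most $\varepsilon/2$. From now on we ignore the saturation and fix $\sigma$.

On each period, (11) is then the posterior mean of the current state, given the measurements since the last reset, for the prior $\pi=\sum_k\pi_k\delta_{a_k}$. For any prior $\pi$ on $X$, let $\hat x^\pi(t)$ be this posterior mean, and define

$$b_t(\pi):=\frac{\mathbb E_\pi|x(t)-\hat x^\pi(t)|^2}{\sigma^2},\qquad\ell_T(\pi,x_0):=\frac1{\sigma^2T}\int_0^T\mathbb E_{x_0}|x(t)-\hat x^\pi(t)|^2dt.$$

Integration by parts in (10) shows that, for each noise path, the likelihood is jointly continuous in the candidate and true initial states. By dominated convergence, $b_t$ and $\ell_T$ are continuous, with the weak topology on priors. Hence any prior can be replaced by a finitely supported one, with an arbitrarily small change of $\ell_T$ uniformly in $x_0$. Also, $b_t$ is concave, being an infimum of linear functions of $\pi$.

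For $\mu\in\mathcal M$, stationarity and martingale convergence give $b_t(\mu)\downarrow m_\sigma(\mu)$. With $\pi=\mu$, each period has mean cost $\frac1T\int_0^Tb_t(\mu)dt$, which tends to $m_\sigma(\mu)$. This proves the first claim.

For the second, let $\pi^T$ maximize $B_T(\pi):=\frac1T\int_0^Tb_t(\pi)dt$. For $\pi':=(1-s)\pi^T+s\delta_{x_0}$, optimality of posterior means gives

$$B_T(\pi^T)\ge B_T(\pi')\ge(1-s)B_T(\pi^T)+s\,\ell_T(\pi',x_0).$$

Thus $\ell_T(\pi',x_0)\le B_T(\pi^T)$, and $s\to0$ yields $\max_{x_0}\ell_T(\pi^T,x_0)\le B_T(\pi^T)$.

Let $\bar\pi^T:=\frac1T\int_0^T(\varphi_s)_*\pi^T\,ds$. Using only the last $t$ units of data can only increase the error, so concavity gives

$$B_T(\pi^T)\le b_t(\bar\pi^T)+\frac{t\,(\operatorname{diam}X)^2}{\sigma^2T}.$$

Along a subsequence $T\to\infty$, $\bar\pi^T$ converges to some $\mu\in\mathcal M$. Letting then $t\to\infty$ gives $\liminf_TB_T(\pi^T)\le m_\sigma(\mu)\le m^\star_\sigma$. ■

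In the remaining proofs, time is two-sided and $x=x(0)$. We start (5) and (20) far enough in the past for (21) to hold at time $0$, conditionally on $x$. The symbols $\hat x_1$ and $\hat x^q$ denote their values at time $0$, which are $\mathcal Y_0$-measurable.

**Proof of Lemma 3.** Since $\tilde e=e_1-\mathbb E[e_1\mid\mathcal G]$, the variable $\tilde e/\sigma$ is bounded in $L^4$. Extend $M$ to a bounded, uniformly continuous, positive semidefinite function on $\mathbb R^n$. As $M(\hat x_1)$ and $\hat x^q$ are $\mathcal G$-measurable,

$$\mathbb E[\tilde e^\top M(\hat x_1)\tilde e]\le\mathbb E[e^{q\top}M(\hat x_1)e^q].$$

Replacing $M(\hat x_1)$ by $M(x)$ changes each side by $o(\sigma^2)$. Thus (21) gives (22). Letting $q\to0$ gives (23) for continuous $M$. The general case follows by approximation in $L^2(\mu)$ and the $L^4$ bound.

The expansion $h(x)=h(\hat x_1)+C(\hat x_1)e_1+O(|e_1|^2)$ gives $h(x)-\mathbb E[h(x)\mid\mathcal Y_0]=C(x)e_\sigma+O(\sigma^2)$ in $L^2$. This proves the second part of (24).

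For the first part, take a finite partition of $X$ such that outputs starting in the same cell differ by at most $\varepsilon$ on $[0,1]$. Let $\mathcal P_k$ record the cells visited at times $0,\dots,k-1$. By (2), stationarity and the chain rule,

$$k\,i_\sigma\le\mathrm I(x;y_{[0,k]})\le\mathrm{Ent}(\mathcal P_k)+\mathrm I(x;y_{[0,k]}\mid\mathcal P_k)\le\mathrm{Ent}(\mathcal P_k)+\frac{k\varepsilon^2}{2\sigma^2}.$$

Divide by $k$, then let $k\to\infty$ and $\varepsilon\to0$. ■

**The estimation problem on an atom.** Fix a typical atom of $\xi$, its conditional measure $\nu$ and a point $\bar x$ in it. Define

$$\Theta(x)(s):=h(\varphi_sx)-h(\varphi_s\bar x),\qquad s\le0.$$

By Fact 1(a), $\Theta$ is a $C^1$ map from the unstable manifold into $L^2((-\infty,0])$, with $(D\Theta(x)v)(s)=C(\varphi_sx)\Phi_s(x)v$. The atom is relatively compact in this manifold. Hence $\Theta$ is Lipschitz on it and, uniformly for $x,x'$ in a set of full $\nu$-measure,

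$$\Theta(x)-\Theta(x')=D\Theta(x)\Pi(x)(x-x')+o(|x-x'|).\tag{28}$$

By (14), $\|D\Theta(x)\Pi(x)w\|^2=w^\top P(x)^\dagger w$ for all $w\in\mathbb R^n$.

Given the atom, observing $\mathcal Y_0$ amounts to observing $\Theta(x)$ in white noise of intensity $\sigma^2$, with prior $\nu$. By the Cameron–Martin theorem, the posterior is absolutely continuous with respect to $\nu$.

**Proof of Proposition 1.** Write $H=H(\mu)$, and let $\mathcal G_k$ be generated by $\mathcal Y_{k\tau}$ and $\xi_k(x)$. These sigma-algebras increase with $k$. Set

$$a_\sigma:=\mathrm I(x;y_{[0,\tau]}\mid\mathcal G_0),\qquad\rho_\sigma:=\mathrm{Ent}(\xi_1\mid\mathcal G_0).$$

*Step 1: $\rho_\sigma\to0$.* On almost every atom, $\xi_1$ is a countable partition of finite entropy. Merging all but finitely many cells loses arbitrarily little entropy. The resulting cells contain disjoint compact sets of total measure arbitrarily close to one. So $\hat x_1$ identifies the cell with an error probability that is arbitrarily small as $\sigma\to0$. By Fano's inequality, the conditional entropy on the atom tends to zero. Dominated convergence over the atoms applies by Fact 1(b).

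*Step 2: $a_\sigma\ge\tau H-\rho_\sigma$.* The chain rule and stationarity give

$$\mathrm{Ent}(\xi_k\mid\mathcal G_0)\le\mathrm I(x;\mathcal G_k\mid\mathcal G_0)=k\,\mathrm I(x;\mathcal G_1\mid\mathcal G_0)\le k(a_\sigma+\rho_\sigma).\tag{29}$$

Let $\psi$ be the density of the posterior with respect to $\nu=\nu_x$. The left-hand side of (29) is the expectation of the nonnegative variable

$$-\log\nu(\xi_k(x))-\log\mathbb E_\nu[\psi\mid\xi_k](x).$$

The first term is the Birkhoff sum of $x\mapsto-\log\nu_x(\xi_1(x))$ under $\varphi_\tau$, so it equals $k\tau H+o(k)$ almost surely. The martingale $\mathbb E_\nu[\psi\mid\xi_k]$ is bounded in $k$ at $\nu$-almost every point, hence almost surely under the posterior. By Fatou's lemma, $\liminf_k\mathrm{Ent}(\xi_k\mid\mathcal G_0)/k\ge\tau H$. With (29), this proves the claim.

*Step 3: the atom says little about future measurements.* Apply (2) conditionally. By (24), $\mathrm I(x;y_{[0,k\tau]}\mid\mathcal Y_0)=k\tau i_\sigma\le k\tau H$. Revealing $\xi_j$ on $[j\tau,(j+1)\tau]$ can only reduce the error in (2), so $\mathrm I(x;y_{[0,k\tau]}\mid\mathcal G_0)\ge ka_\sigma$. Subtracting gives, for each fixed $k$,

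$$\mathrm I(\xi_0;y_{[0,k\tau]}\mid\mathcal Y_0)\le k\rho_\sigma\longrightarrow0.\tag{30}$$

*Step 4: from measurements to the state.* Let $d_\sigma:=(\mathbb E[x\mid\mathcal G_0]-\mathbb E[x\mid\mathcal Y_0])/\sigma$, which is bounded in $L^4$. For $t>0$, let $\mathcal O_t(x):=\int_0^tC(\varphi_sx)\Phi_s(x)ds$ and

$$U_t:=\frac1\sigma\Big(y(t)-y(0)-\int_0^th(\varphi_s\hat x_1)ds\Big)=\mathcal O_t(\hat x_1)\frac{e_1}\sigma+W(t)-W(0)+O\Big(\frac{|e_1|^2}\sigma\Big).$$

The variable $U_t$ is a function of $\hat x_1$ and $y_{[0,t]}$, and it is bounded in $L^2$. By (30) and Pinsker's inequality, the mean total variation distance between the laws of $y_{[0,t]}$ given $\mathcal G_0$ and given $\mathcal Y_0$ tends to zero. Truncating $U_t$ shows that $\mathbb E[U_t\mid\mathcal G_0]-\mathbb E[U_t\mid\mathcal Y_0]\to0$ in $L^1$. This difference equals $\mathcal O_t(\hat x_1)d_\sigma+O(\sigma)$. Hence $\mathcal O_t(x)d_\sigma\to0$ in probability.

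Next, apply (23) with $M=I-\Pi$ to both $\mathcal G_0$ and $\mathcal Y_0$. Since $(I-\Pi)P=0$, we get $(I-\Pi(x))d_\sigma\to0$ in $L^2$.

For almost every $x$, the matrices $I-\Pi(x)$ and $\mathcal O_t(x)$, with $t>0$ rational, have no nonzero common null vector. Indeed, such a vector would lie in $E^u(x)$ and satisfy $C\Phi_tv\equiv0$, so it would decay forward in time by (6). On a set of measure arbitrarily close to one, a fixed finite family of these matrices therefore bounds $|v|$ with a uniform constant. It follows that $d_\sigma\to0$ in probability, and then in $L^2$. ■

**Proof of Theorem 3.** The first claim is (23) with $M=I-\Pi$. If $d^u=0$, both sides of (17) vanish. Otherwise, Proposition 1 allows us to replace $e_\sigma$ by $\tilde e:=x-\mathbb E[x\mid\mathcal G_0]$. We work on a typical atom, with all expectations and informations computed for the prior $\nu$.

Let $[x]$ be the integer index of the cube of side $\sigma$ containing $x$. Then

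$$\mathrm I(x;\mathcal Y_0)=\mathrm{Ent}([x])-\mathrm{Ent}([x]\mid\mathcal Y_0)+\mathrm I(x;\mathcal Y_0\mid[x]).$$

The second term is $O(1)$, because the integer vector $[x]-[\hat x_1]$ has a bounded second moment by (21). The third is $O(1)$, because $\Theta$ varies by $O(\sigma)$ on each cube. Fact 1(c) and Young's theorem give $\mathrm I(x;\mathcal Y_0)=(\delta^u+o(1))\log(1/\sigma)$. With $\hat\Theta$ the posterior mean of $\Theta(x)$, integration of (3) yields

$$\operatorname{Lim}\sigma^{-2}\mathbb E\|\Theta(x)-\hat\Theta\|^2=\delta^u.\tag{31}$$

Let $B$ be a Borel set with $\nu(B)>0$. By the Besicovitch density theorem, $\nu(\cdot\mid B)$ also has pointwise dimension $\delta^u$, so (31) holds for this prior too. Under it, $\hat\Theta$ is no better than the corresponding posterior mean. Therefore the lower limit of the logarithmic averages of

$$\sigma^{-2}\mathbb E\big[\mathbf 1_B(x)\|\Theta(x)-\hat\Theta\|^2\big]$$

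is at least $\delta^u\nu(B)$. The same holds for the complement of $B$. By (31), both averages then converge to their lower bounds. Uniform approximation by simple functions gives

$$\operatorname{Lim}\sigma^{-2}\mathbb E\big[g(x)\|\Theta(x)-\hat\Theta\|^2\big]=\delta^u\int g\,d\nu.\tag{32}$$

Draw $x'$ from the posterior, conditionally independently of $x$. The pairs $(x,\hat x_1)$ and $(x',\hat x_1)$ have the same law, so $\mathbb E|x-x'|^4=O(\sigma^4)$. Averaging (28) over $x'$ gives

$$\Theta(x)-\hat\Theta=D\Theta(x)\Pi(x)\tilde e+o(\sigma)$$

in mean square. Thus (32) holds with $\tilde e^\top P(x)^\dagger\tilde e$ in place of $\|\Theta(x)-\hat\Theta\|^2$. The resulting normalized expectation is bounded by $c_2\sup\|gP^\dagger\|$, uniformly in $\sigma$ and in the atom. Integrating over the atoms by dominated convergence proves (17). ■

**Proof of Theorem 4.** (ii) If $H(\mu)=0$, then $i_\sigma=0$ by (24). Hence $h(x(s))$ is $\mathcal Y_0$-measurable for every $s\le0$. By (6), the nominal observer driven by this noise-free output from time $-t$ converges at time $0$ to $x(0)$ as $t\to\infty$. Thus $m_\sigma(\mu)=0$.

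(i) Apply (22) with $M=c_h^2I-C^\top C$ and add (24). Uniformly in $\mu\in\mathcal M$,

$$c_h^2\,m_\sigma(\mu)\le\int\operatorname{tr}\big((c_h^2I-C^\top C)P_q\big)d\mu+2H(\mu)+o(1).\tag{33}$$

Let $\sigma\to0$ and then $q\to0$. By (15), this gives the left inequality in (18).

For the right inequality, let $B:=\{\|P^\dagger\|\le k\}$ and $M:=\mathbf 1_B(\beta P^\dagger-\Pi)$. We have $M\ge0$ because $P\le\beta I$, and

$$|e_\sigma|^2\ge\beta\,\mathbf 1_B\,e_\sigma^\top P^\dagger e_\sigma-e_\sigma^\top Me_\sigma.$$

Apply (17) to the first term and (23) to the second. This gives

$$\limsup_{\sigma\to0}m_\sigma(\mu)\ge\int_B\operatorname{tr}P\,d\mu-\beta(d^u-\delta^u)\mu(B).$$

Let $k\to\infty$. By Fact 1(d), $\Lambda-H=\sum_i\lambda_i(1-\gamma_i)\ge\lambda_{d^u}(d^u-\delta^u)$, which completes (18). The stated equivalence follows when $\Lambda(\mu)>0$. When $\Lambda(\mu)=0$, we have $H(\mu)=K(\mu)=0$, so it also holds.

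(iii) If $d^u=1$, take $g=\operatorname{tr}P$, so that $gP^\dagger=\Pi$ almost everywhere. Theorem 3 gives $\operatorname{Lim}m_\sigma(\mu)=\delta^uK(\mu)$, and $\delta^u=H(\mu)/\Lambda(\mu)$ by Fact 1(d).

Now let $n\le3$. If $H(\mu)=0$, use (ii). Otherwise $\mu$ is not carried by an equilibrium, so the flow direction has exponent zero. The inequality $H\le\Lambda$ for the reversed flow provides a negative exponent. Hence $d^u=1$.

(iv) If an ergodic maximizer of $K$ satisfies Pesin's formula, then (i) gives $\limsup_{\sigma\to0}m_\sigma^\star\ge K^\star$.

Conversely, suppose that $\limsup_{\sigma\to0}m_\sigma^\star\ge K^\star$. Choose $\sigma_j\to0$ and $\mu_j\to\mu$ in $\mathcal M$ with $\lim_jm_{\sigma_j}(\mu_j)\ge K^\star$. Pass to the limit in (33), using the continuity of $P_q$ and the upper semicontinuity of $H$, and then let $q\to0$. We obtain

$$K^\star\le K(\mu)-\frac2{c_h^2}\big(\Lambda(\mu)-H(\mu)\big).$$

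Since $K\le K^\star$ and $H\le\Lambda$ on $\mathcal M$, both are equalities at $\mu$. They are then equalities at almost every ergodic component of $\mu$. ■
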